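# Three Ballots: The Round Complexity of Voting in Offline Federated Reinforcement Learning with Mixed-Quality Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offline federated method FOVA handles mixed-quality data by a vote: the local, global and behavior policies each propose an action, and the proposal with the highest Q-value wins. We ask what each of these three ballots contributes. To isolate the vote, we let clients imitate its winner, and we count the rounds needed to approach the best of $K$ clients over horizon $H$. With all three ballots, the worst case is $(1+o(1))H\log_2K$ rounds as $K\to\infty$, uniformly in $H$. Without the local or the global ballot, it is $HK$ up to a factor $O(\log H)$. Without the behavior ballot, it is a tower of exponentials of height $H\pm O(1)$, even with two clients, two actions and an exact critic. A constant server step size below one reduces the tower to an exponential whose base we determine exactly. No step-size schedule avoids exponential growth.

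## I. Introduction

Offline federated reinforcement learning (FRL) trains a common policy from logs that stay on the clients that recorded them. These logs rarely have the same quality. One client may have recorded an expert while the others recorded poor controllers, and the server does not know which is which.

Qiao et al. [1] address this problem with a vote. At each state, a client compares proposals from its local policy, the global policy and its behavior policy, and keeps the one with the largest Q-value. We call the proposals *ballots*. The ablation in [1] removes the vote as a whole, and the analysis there bounds the number of rounds only under an assumed gain per round.

It is not clear why the vote should have these three members. In federated averaging, the local policy starts each round as a copy of the global one, so one of the two looks redundant. The behavior policy supplies the very actions that the vote is meant to filter out. We therefore ask:

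> *How many rounds does the vote need to catch up with the best client, and what happens when one ballot is removed?*

We study the rule in which clients imitate the winning action and the server averages their policies. The vote is then the only source of improvement. This rule omits FOVA's conservative penalty and replaces its actor loss.

The difficulty is that the ranking of actions changes during training. A good action looks bad until the policy has learned what to do after it, and meanwhile the vote suppresses it. We find that the two learned ballots let a winning action spread exponentially fast, while the behavior ballot makes its recovery time independent of how long it was losing.

Our contributions are as follows.

- **Three ballots.** We prove an upper bound of $H(\log_2K+5)$ rounds and a lower bound of $H(\log_2K-\log_2\ln K-73)$. The upper bound does not depend on the numbers of states and actions, on action gaps, or on the quality of the other clients. It extends to every covered comparator and tolerates critic errors.
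- **One learned ballot removed.** The dependence on $K$ becomes linear.
- **Behavior ballot removed.** The rule becomes iterated best-of-$m$ distillation. We determine its worst-case growth in $H$ for every $m\ge2$ and every constant step size, and prove an exponential lower bound for all schedules.

Section II discusses earlier work and Section III fixes the setting. Section IV defines the rule and summarizes the bounds. Section V gives an example, and Sections VI and VII discuss limitations and conclude. The theorems and proofs are in Appendix A.

## II. Related Work

**Offline FRL.** FOVA [1] combines its vote with conservative Q-learning [2]. Both it and the later FORLER [3] state policy improvement guarantees. Woo et al. [4] show that collective coverage of an optimal policy suffices for sample-efficient learning in $\widetilde O(H)$ rounds. Their method maximizes over all actions, whereas the vote compares three sampled ones.

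**Sampled maximization.** EMaQ [5] backs up the best of $N$ draws from a fixed behavior policy and has contraction and suboptimality guarantees. To match one expert among $K$ pooled clients it needs $N=\Omega(K)$, already for $H=1$.

The closest algorithm to ours is amortized Q-learning [6]. It trains a proposal policy to imitate the best of several learned and uniform draws, and is evaluated empirically. Our rule is a federated, unregularized version of that idea. Greedy Actor-Critic [7] uses a related quantile update and has policy improvement guarantees.

Iterated best-of-$N$ distillation appears in [8], and its limit is characterized for contextual bandits in [9]. Recent work treats the optimality of a single best-of-$N$ step [10] and conditions for one-step improvement in multi-turn problems [11]. We know of no earlier tight bounds in the horizon for the iterated rule, with or without a fixed ballot.

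**Selection and unlearning.** For a fixed ranking, the doubling behind our upper bound is the classical takeover calculation for tournament selection [12]. Our matching lower bound borrows the idea of clonal interference [13], in which competing improvements delay one another.

Delays that compound along a chain underlie the lower bound of Li et al. for softmax policy gradient [14] and the analysis of slow unlearning by Laroche and Tachet des Combes [15]. Theorem 3 applies this idea to the vote. Its exponential and tower regimes correspond to the Schröder and Böttcher cases of branching processes [16]. Our proofs do not rely on these results.

## III. Preliminaries

### A. Reinforcement Learning

We consider a finite Markov decision process (MDP) with horizon $H$, transition kernel $P$ and reward $r$. States are divided into layers $\mathcal S_H,\dots,\mathcal S_1$ by the number of steps remaining. We write $V^\pi$, $Q^\pi$ and $J(\pi)$ for the values and the expected return of a policy $\pi$. Put

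$$
\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a),\qquad \mathcal B^\pi Q=r+P\langle\pi,Q\rangle,
$$

with value zero after the last step.

### B. System Model

There are $K\ge2$ clients with behavior policies $\mu_1,\dots,\mu_K$. Their statewise average is $\mu=\frac1K\sum_k\mu_k$. As in [1], the quality of client $k$ is $J(\mu_k)$.

**Assumption 1.** The clients share the MDP. Rewards are nonnegative and sum to at most one along every trajectory from every state. Client $k$ has access to $\mu_k(\cdot|s)$ at every state, and policy updates and Bellman backups are exact.

A policy $\pi^\star$ is *$C$-covered* if $\pi^\star(a|s)\le C\mu(a|s)$ for all $s,a$. Every $\mu_k$ is $K$-covered.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $m$, $n$ | numbers of learned ballots and behavior ballots |
| $\eta$, $\ell$ | server step size, Bellman backups per round |
| $\pi^t$, $Q^t$ | global policy and critic in round $t$ |
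| $N_j$ | $1+m+\dots+m^{j-1}$, with $N_0=0$ |
| $\operatorname{tow}(j)$ | $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$ |

### C. Chains

All our lower bounds use *chains*. A chain has states $s_H,\dots,s_1$ and starts at $s_H$. The *continue* action $a^\star$ moves from $s_h$ to $s_{h-1}$ without reward, except that at $s_1$ it pays one. Every other action is a *stop* action. It pays a reward in $[0,1]$, after which nothing more is earned.

Client 1 always continues and the other clients never do. Thus $J(\mu_1)=1$ and $\mu(a^\star|s_h)=1/K$. We write

$$
p_h^t=\pi^t(a^\star|s_h),\qquad v_h^t=V^{\pi^t}(s_h),\qquad v_0^t=1.
$$

## IV. The Vote as a Learning Rule

### A. Local Policy Improvement with the Vote

We read Eq. (1) of [1] as drawing one action from each of the three policies and keeping the best. When a client restarts from the broadcast model, its local and global ballots are independent draws from $\pi^t$.

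More generally, at state $s$, client $k$ independently draws $m\ge1$ actions from $\pi^t(\cdot|s)$ and $n\ge0$ actions from $\mu_k(\cdot|s)$. Its new policy $\pi_k^{t+1}(\cdot|s)$ is the law of the draw with the largest $Q^t(s,\cdot)$. Ties may be broken in any way. The full vote is $(m,n)=(2,1)$.

### B. Server Aggregation

Starting from $\pi^0=\mu$ and $Q^{-1}=0$, each round $t\ge0$ computes

$$
Q^t=(\mathcal B^{\pi^t})^\ell Q^{t-1},\qquad 
\pi^{t+1}=(1-\eta)\pi^t+\frac\eta K\sum_{k=1}^K\pi_k^{t+1}. \tag{1}
$$

Here $\ell\ge1$ and $0<\eta\le1$. For $\ell=\eta=1$, linearity gives $Q^{t+1}=\frac1K\sum_k\mathcal B^{\pi_k^{t+1}}Q^t$. This is the vote backup in Eq. (2) of [1], followed by averaging. For $\ell\ge H$, the critic is exactly $Q^{\pi^t}$.

When $n\le1$ and clients break ties in the same way, the iterates depend on the behavior policies only through $\mu$. Concentrating the good behavior on one client then costs nothing compared with spreading it evenly.

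### C. Round Complexity

Let $R_{m,n,\eta}(H,K)$ be the supremum, over instances satisfying Assumption 1, of the first round $t$ with

$$
J(\pi^t)\ge\max_kJ(\mu_k)-\tfrac14. \tag{2}
$$

Table II specializes Theorems 1–3 to the full vote and its ablations. Every bound holds for every $\ell$ and every tie-breaking rule.

**Table II. Worst-case number of rounds**

| Rule | $(m,n,\eta)$ | Lower bound | Upper bound |
|---|---|---|---|
| All three ballots | $(2,1,1)$ | $H(\log_2K-\log_2\ln K-73)$ | $H(\log_2K+5)$ |
| One learned ballot removed | $(1,1,1)$ | $\lfloor K/2\rfloor\lfloor H/(\lceil\log_2H\rceil+3)\rfloor$ | $5HK$ |
| Behavior ballot removed | $(2,0,1)$ | $\operatorname{tow}(H-O(1))$ | $\operatorname{tow}(H+O(1))$ |
| Behavior ballot removed, damped | $(2,0,\eta)$, $\eta<1$ | $\Omega(\Gamma^H)$ | $O(\Gamma^H)$ |

In the last two rows, $K$ and $\eta$ are fixed and $H\to\infty$. The base is $\Gamma=1-\ln(1-\eta)/\ln(1+\eta)>2$.

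## V. Numerical Example

The separation is visible in a small instance. Take $K=2$, $\eta=1$ and a two-action chain whose stop rewards at $s_1,\dots,s_6$ are

$$
0,\quad 0,\quad 0.6,\quad 0.7,\quad 0.71,\quad 0.72.
$$

**With all three ballots**, twelve rounds suffice. The delay $\tau$ in Theorem 1 satisfies $\Pr(\tau>j)=2^{-(2^j-1)}$, so $\mathbb E\tau<1.64$ and $\operatorname{Var}\tau<0.52$. By Cantelli's inequality, six independent delays total at least 13 with probability at most $3.12/(3.12+3.16^2)<1/4$. Theorem 1 then gives $J(\pi^{12})\ge3/4$.

**Without the behavior ballot**, the probability of continuing is squared in each round that it loses, and at most doubles otherwise.

1. For $t\le1$ we have $v_2^t\le9/16<0.6$, so $p_3^2=2^{-4}$.
2. Then $v_3^t<0.7$ for $t\le4$, so $p_4^5=2^{-32}$.
3. Then $v_4^t\le0.7+0.3/32<0.71$ for $t\le32$, so $p_5^{33}=2^{-2^{33}}$.
4. Then $v_5^t<0.72$ for $t\le2^{33}$, so continuing loses at $s_6$ in all these rounds.

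Its probability at $s_6$ falls to $2^{-2^{2^{33}+1}}$. Reaching (2) therefore takes more than $2^{2^{33}}$ rounds.

## VI. Limitations and Future Work

The results concern exact tabular updates and give no sample complexity. They do not cover FOVA's policy-dependent penalty or its actor loss, and the lower bounds do not show that FOVA itself is slow. They also do not apply to votes with entropy or KL regularization, or to exact policy iteration, which needs at most $H$ rounds.

Two quantitative gaps remain. With one learned ballot, our bounds differ by a factor $O(\log H)$. For the full vote they differ by $H(\log_2\ln K+O(1))$, so the lower bound is informative only for large $K$.

## VII. Conclusion

Each of the three ballots is needed for the rate $H\log_2K$. The second learned ballot reduces the dependence on the number of clients from linear to logarithmic. The behavior ballot reduces the dependence on the horizon from a tower to a linear function. Its benefit comes from covering good actions, and it persists when the average behavior policy has a very low return.

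## Appendix A. Theoretical Analysis

We first show that the critic increases monotonically. We then bound the return when a behavior ballot is present and prove the corresponding lower bounds. Finally, we treat voting without that ballot. Assumption 1 holds throughout.

### A. Monotonicity of the Critic

Define $W^t=\langle\pi^t,Q^{t-1}\rangle$ for $t\ge0$.

**Lemma 1.** *For every $t\ge0$, and also when the step size varies between rounds,*

$$
0\le Q^{t-1}\le r+PW^t\le Q^t\le Q^{\pi^t},\qquad W^t\le V^{\pi^t}. \tag{3}
$$

*Proof.* Suppose $0\le Q^{t-1}\le\mathcal B^{\pi^t}Q^{t-1}$, as is true for $t=0$. Since $\mathcal B^{\pi^t}$ preserves order, its iterates from $Q^{t-1}$ increase to $Q^{\pi^t}$. This gives (3) and $Q^t\le\mathcal B^{\pi^t}Q^t$.

The winner scores at least as high as the first learned ballot, so $\langle\pi^{t+1},Q^t\rangle\ge\langle\pi^t,Q^t\rangle$. Hence $Q^t\le\mathcal B^{\pi^{t+1}}Q^t$, which completes the induction. ∎

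**Remark 1.** On a chain, (3) shows that the critic is exact on stop actions and that $Q^t(s_h,a^\star)\le v_{h-1}^t$. A stop action at $s_h$ with reward above $v_{h-1}^t$ therefore strictly outranks $a^\star$ in round $t$.

### B. Bounding the Return with a Behavior Ballot

For $C\ge1$, let $G$ be geometric on $\{1,2,\dots\}$ with mean $C$, and define the delay

$$
\tau=\min\{j:N_j\ge G\}.
$$

Let $S_i$ be the sum of $i$ independent copies of $\tau$.

**Theorem 1.** *Let $n\ge1$ and $\eta=1$. Let $\pi^\star$ be $C$-covered, and let $\bar r_i$ be its expected reward at the $i$-th step. Then*

$$
J(\pi^t)\ge\sum_{i=1}^H\Pr(S_i\le t)\,\bar r_i\ge\Pr(S_H\le t)\,J(\pi^\star). \tag{4}
$$

*For $0<\varepsilon<1$, it follows that $J(\pi^t)\ge(1-\varepsilon)J(\pi^\star)$ whenever $t\ge\lfloor t_\varepsilon\rfloor$, where*

$$
t_\varepsilon=
\begin{cases}
2C\left(H+\ln\frac1\varepsilon\right), & m=1,\\[4pt]
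2H+H\log_m\!\left[2C\left(1+\frac1H\ln\frac1\varepsilon\right)\right], & m\ge2.
\end{cases}
$$

*In particular, $R_{1,n,1}\le5HK$, and $R_{m,n,1}\le H(\log_mK+5)$ for $m\ge2$.*

*Proof.* Fix a state, which we omit from the notation, and a threshold $z\ge0$. Put

$$
B_t=\{a:Q^t(a)\le z\},\qquad x_t=\pi^t(B_{t-1}),\qquad w_t=1-\pi^\star(B_t).
$$

The winner of round $t$ lies in $B_t$ only if every ballot does. Also $B_t\subseteq B_{t-1}$ by Lemma 1. Averaging over clients and using coverage gives

$$
x_{t+1}\le x_t^m\,\mu(B_t)\le x_t^m(1-w_t/C). \tag{5}
$$

Since $x_0\le1$, iteration yields $x_t\le\prod_{i=1}^{N_t}(1-y_i/C)$, where $y_i=w_{t-j}$ for $N_{j-1}<i\le N_j$. Telescoping the product and using $y_l\le1$,

$$
\begin{aligned}
1-x_t&\ge\sum_{i=1}^{N_t}\frac{y_i}{C}\prod_{l<i}\Big(1-\frac{y_l}C\Big)\\
&\ge\sum_{i=1}^{N_t}y_i\Pr(G=i)=\sum_{j=1}^t\Pr(\tau=j)\,w_{t-j}.
\end{aligned} \tag{6}
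$$

Integrate over $z\ge0$ and apply (3):

$$
W^t\ge\sum_{j=1}^t\Pr(\tau=j)\langle\pi^\star,Q^{t-j}\rangle
\ge\sum_{j=1}^t\Pr(\tau=j)\langle\pi^\star,r+PW^{t-j}\rangle.
$$

We have $\sum_{j\le t}\Pr(\tau=j)\Pr(S_{i-1}\le t-j)=\Pr(S_i\le t)$. Induction over the layers therefore gives, for $s\in\mathcal S_h$,

$$
W^t(s)\ge\sum_{i=1}^h\Pr(S_i\le t)\,\mathbb E^{\pi^\star}[\text{reward at step }i\mid\text{start at }s].
$$

Together with $V^{\pi^t}\ge W^t$, this proves (4).

For the tail bound, let $G_1,\dots,G_H$ be the geometric variables defining $S_H$, and put $M=\lfloor2C(H+\ln\frac1\varepsilon)\rfloor$. If $X\sim\operatorname{Bin}(M,1/C)$, then

$$
\Pr\Big(\sum_iG_i>M\Big)=\Pr(X\le H-1)\le2^{H-1}\mathbb E\,2^{-X}\le2^{H-1}e^{-M/(2C)}\le\varepsilon.
$$

For $m=1$ we have $\tau=G$. For $m\ge2$, the bound $N_j\ge m^{j-1}$ gives $\tau\le2+\log_mG$, so by concavity $S_H\le2H+H\log_m(\sum_iG_i/H)$. In both cases $\Pr(S_H\le\lfloor t_\varepsilon\rfloor)\ge1-\varepsilon$.

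Finally, take the best client as $\pi^\star$, with $C=K$ and $\varepsilon=1/4$, and use $2(1+\ln4)<5$. ∎

**Remark 2.** The proof allows any initial policy. If a fraction $f$ of the clients act uniformly at random, every policy is $(|\mathcal A|/f)$-covered, where $\mathcal A$ is the action set. Three ballots then reach three quarters of the *optimal* return within $H(\log_2(|\mathcal A|/f)+5)$ rounds.

Monotonicity can fail for an inaccurate critic, but the resulting loss is controlled.

**Corollary 1.** *In Theorem 1, let $m\ge2$, and suppose clients rank ballots by arbitrary scores within $\delta$ of $Q^{\pi^t}$. Then*

$$
J(\pi^t)\ge\Pr(S_H\le t)J(\pi^\star)-2H^2\delta(2+\log_mC).
$$

*Proof.* Write $Q^t=Q^{\pi^t}$ and $\kappa=2H\delta$. The winner's $Q^t$-value is at least that of any ballot minus $2\delta$. Hence $\langle\pi^{t+1},Q^t\rangle\ge V^{\pi^t}-2\delta$, and induction over the layers gives $Q^{t+1}\ge Q^t-2(H-1)\delta$. The winner $a$ and any ballot $a'$ thus satisfy $Q^{t+1}(a)\ge Q^t(a')-\kappa$.

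It follows that (5) and (6) hold with $B_t=\{a:Q^t(a)+\kappa t\le z\}$ and $x_t=\pi^t(B_t)$. Integrating over $z\ge\kappa t$ gives

$$
V^{\pi^t}\ge\sum_{j=1}^t\Pr(\tau=j)\langle\pi^\star,r+PV^{\pi^{t-j}}\rangle-\kappa\,\mathbb E\tau.
$$

Unroll over the $H$ layers and use $\mathbb E\tau\le2+\log_mC$. ∎

### C. Lower Bounds with a Behavior Ballot

To delay learning by about $\log_mK$ rounds at every level, we use a sequence of rarely logged stop actions. Each takes over at a prescribed time and resets the probability of continuing to at most $1/K$.

**Theorem 2.** *For all $H\ge1$ and $K\ge2$:*

*(a) If $m\ge2$, then $R_{m,1,1}\ge H(\log_mK-\log_m\ln K-73)$.*

*(b) $R_{1,1,1}\ge\lfloor K/2\rfloor\lfloor H/L\rfloor$, where $L=\lceil\log_2H\rceil+3$.*

*Proof of (a).* Put

$$
\lambda=\ln K,\quad d=\lfloor\log_m(K/\lambda)\rfloor,\quad g=\lceil2\log_m\lambda\rceil,\quad D=d+g,\quad\rho=1+3/\lambda.
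$$

We may assume $K\ge3$ and $d\ge1$, since otherwise the bound is negative. Then $\lambda>1$, $g\ge1$ and $D\ge2$.

*The instance.* For $h\ge1$ and $j\in\mathbb Z$, define

$$
t_{h,j}=(h-1)d+jD,\qquad\theta_{h,j}=\rho^h2^{j-1}.
$$

Let $I_h$ be the finite set of $j$ with $t_{h,j}>0$ and $\theta_{h,j}\le1$. State $s_h$ has a stop action with reward zero and, for each $j\in I_h$, a stop action $a_j$ with reward $\theta_{h,j}$. At this state, let $U_j=\{a_i:i\in I_h,\ i\ge j\}$ and set

$$
\mu(U_j)=1-K^{-1/N_{t_{h,j}+1}}\qquad(j\in I_h).
$$

These masses decrease in $j$ and are below $1-1/K$. Give $a^\star$ mass $1/K$ and give the zero-reward action the remainder. This average is realized when clients $2,\dots,K$ follow $\mu$ conditioned on stopping.

We prove by induction on $h\le H+1$ that

$$
v_{h-1}^t<\theta_{h,j}\qquad\text{for all }j\in\mathbb Z\text{ and }0\le t<t_{h,j}. \tag{7}
$$

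For $h=1$, the range of $t$ is nonempty only if $j\ge1$, and then $\theta_{1,j}>1$. Now assume (7) for some $h\le H$.

*Takeover times.* Let $j\in I_h$. By (7) and Remark 1, the actions in $U_j$ strictly outrank all other actions before round $t_{h,j}$. In those rounds,

$$
1-\pi^{t+1}(U_j)=(1-\pi^t(U_j))^m(1-\mu(U_j)).
$$

Since $\pi^0=\mu$, we obtain $1-\pi^t(U_j)=K^{-N_{t+1}/N_{t_{h,j}+1}}$ for $0\le t\le t_{h,j}$. Using $1-e^{-x}\le x$ and $N_{i+1}\ge mN_i$, we conclude that

$$
p_h^{t_{h,j}}\le1/K,\qquad \pi^t(U_j)\le\lambda m^{t-t_{h,j}}\quad(0\le t\le t_{h,j}). \tag{8}
$$

*The induction step.* Fix $j\in\mathbb Z$ and $0\le t<t_{h+1,j}=t_{h,j}+d$. Write $\theta=\theta_{h,j}$. We must show $v_h^t<\rho\theta$, and we may assume $\theta\le1$. We have

$$
v_h^t\le\theta+p_h^t\,(v_{h-1}^t-\theta)_++\sum_{i\ge1:\ j+i\in I_h}\pi^t(a_{j+i})\,2^i\theta. \tag{9}
$$

If $t<t_{h,j}$, the middle term vanishes by (7). Otherwise put $t'=\max(t_{h,j},0)$. Then $p_h^{t'}\le1/K$, either by initialization or by (8).

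A union bound over ballots gives $p_h^{u+1}\le mp_h^u+1/K$ in every round $u$. Since $0\le t-t'\le d-1$,

$$
p_h^t\le N_d/K\le m^d/K\le1/\lambda.
$$

Also $v_{h-1}^t<2\theta$, by (7) with index $j+1$. The middle term of (9) is therefore at most $\theta/\lambda$.

For the last term, note that $t_{h,j+i}-t\ge g+1+(i-1)D$. By (8), $\pi^t(a_{j+i})\le4^{-(i-1)}/(2\lambda)$. The finite sum is thus strictly below $2\theta/\lambda$. This gives $v_h^t<\rho\theta$ and proves (7).

*The final bound.* Let $x=3(H+1)/\lambda$ and $j=-\lfloor4x\rfloor$. Then

$$
\theta_{H+1,j}\le e^x2^{-\lfloor4x\rfloor-1}\le e^{1/4}/2<3/4.
$$

By (7), condition (2) fails before round $t_{H+1,j}\ge Hd-4xD\ge H(d-24D/\lambda)$. Finally, $D\le\log_m(K\lambda)+1\le3\lambda$ and $d\ge\log_m(K/\lambda)-1$. ∎

*Proof of (b).* Give $s_h$ one stop action, with reward $\theta_h=h/(4H)$. Put $D=\lfloor K/2\rfloor$ and $t_h=D\lfloor(h-1)/L\rfloor$. We show by induction on $h\le H+1$ that $v_{h-1}^t<\theta_h$ for $0\le t<t_h$. This is vacuous for $h\le L$.

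Let $h>L$, $t<t_h$ and $h-L\le i<h$. Continuing loses at $s_i$ before round $t_i$, so its probability is at most $1/K$ up to that round. Afterwards it grows by at most $1/K$ per round. Since $t_i\ge t_h-D$, we get $p_i^t\le D/K\le1/2$.

From $s_{h-1}$, the final reward is thus reached with probability at most $2^{-L}$, and every stop pays at most $\theta_{h-1}$. Hence $v_{h-1}^t\le\theta_{h-1}+2^{-L}<\theta_h$. Taking $h=H+1$ gives $J(\pi^t)<1/2$ for all $t<D\lfloor H/L\rfloor$. ∎

**Remark 3.** For fixed $m\ge2$, Theorems 1 and 2 give $R_{m,1,1}=(1+o(1))H\log_mK$ as $K\to\infty$, uniformly in $H$.

### D. Voting without a Behavior Ballot

Let $n=0$ and $m\ge2$. Define

$$
\phi(x)=(1-\eta)x+\eta x^m,\qquad\psi(x)=1-\phi(1-x),\qquad b=1+\eta(m-1).
$$

The winner lies in a set $E$ of actions if all ballots do, and only if some ballot does. Therefore, at every state,

$$
\phi(\pi^t(E))\le\pi^{t+1}(E)\le\psi(\pi^t(E))\le b\,\pi^t(E). \tag{10}
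$$

The first inequality is an equality when $E$ is ranked strictly below its complement. The second is an equality when $E$ is ranked strictly above its complement.

We write $\phi^{\circ j}$ for the $j$-fold iterate. The letter $c$ denotes positive constants that depend only on $m,\eta,K$ and may change between occurrences.

**Lemma 2.** *For $0<p\le1$ and $0<\delta\le1/8$, there is an integer $j$ with $1\le j\le\log_b(1/p)+c\ln(1/\delta)$ and $\psi^{\circ j}(p)\ge1-\delta$.*

*Proof.* The polynomial $\psi$ is positive on $(0,1]$ and satisfies $\psi(p)=bp+O(p^2)$. Hence $1/\psi(p)\le1/(bp)+c$ on this interval. Since $b>1$, iteration gives $1/\psi^{\circ j}(p)\le b^{-j}/p+c$.

After $\lceil\log_b(1/p)\rceil$ steps, the complement $1-\psi^{\circ j}(p)$ is therefore at most a constant $x_*<1$. Each further step multiplies it by at most $1-\eta+\eta x_*^{m-1}<1$. ∎

**Theorem 3.** *Fix $m,K\ge2$, and let $H\to\infty$.*

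*(a) For $\eta=1$,*

$$
\operatorname{tow}(H-O(1))\le R_{m,0,1}\le\operatorname{tow}(H+O(1)).
$$

*(b) For fixed $0<\eta<1$,*

$$
R_{m,0,\eta}=\Theta(\Gamma^H),\qquad\Gamma=1+\frac{\ln(1/(1-\eta))}{\ln(1+\eta(m-1))}.
$$

*(c) There is a chain on which every step-size sequence $\eta_t\in[0,1]$ needs $\Omega\big((1+\frac1{2(m-1)})^H\big)$ rounds.*

*The lower bounds hold on two-action chains in which the optimal action gap is at least $1/2$ at every $s_h$.*

*Proof of the lower bounds.* Let $u$ be a large constant, and let $h_0$ be chosen below. Give $s_1,\dots,s_{h_0}$ stop reward zero. For $i\ge1$, give $s_{h_0+i}$ stop reward

$$
\theta_i=\frac12-\frac1{4i}.
$$

For $1\le i\le H-h_0+1$, let $T_i$ be the first round with $v_{h_0+i-1}^t\ge\theta_i$. Before $T_i$ we have $v_{h_0+i}^t\le\theta_i$, so $T_{i+1}\ge T_i$. Condition (2) fails before $T_{H-h_0+1}$. We may therefore assume that all $T_i$ are finite.

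*The initial delay.* Put $\sigma(t)=\sum_{j<t}\eta_j\le t$. The weighted arithmetic–geometric mean inequality gives $(1-\eta_t)x+\eta_tx^m\ge x^{1+\eta_t(m-1)}$. Every stop probability starts at $1-1/K\ge1/2$, so by (10) it is at least $2^{-\exp((m-1)\sigma(t))}$ in round $t$.

Choose $h_0$ so that

$$
\big(1-2^{-\exp((m-1)u)}\big)^{h_0}<\tfrac14.
$$

Since $v_{h_0}^t=\prod_{h\le h_0}p_h^t$ and $\theta_1=1/4$, we obtain $T_1\ge\sigma(T_1)>u$ for every schedule.

*Growth of the delay.* Continuing loses at $s_{h_0+i}$ in every round before $T_i$, by Remark 1. In round $T_{i+1}$, its probability is at least $\theta_{i+1}-\theta_i$, because $v_{h_0+i}^t\le\theta_i+p_{h_0+i}^t$. For a constant step size, (10) gives

$$
\frac1{4i(i+1)}\le b^{\,T_{i+1}-T_i}\,\phi^{\circ T_i}(1/2). \tag{11}
$$

For (a), we have $b=m$ and $\phi^{\circ t}(1/2)=2^{-m^t}$, so

$$
T_{i+1}\ge T_i+m^{T_i}\log_m2-\log_m(4i(i+1)).
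$$

If $u$ is large enough, induction gives $T_i\ge\max(u,i)$ and $T_{i+1}/2\ge2^{T_i/2}$. Hence $T_i\ge\operatorname{tow}(i-1)$.

For (b), the sequence $x_t=\phi^{\circ t}(1/2)$ satisfies $x_{t+1}\le(1-\eta/2)x_t$, so it is summable. From

$$
x_{t+1}=(1-\eta)x_t\Big(1+\frac\eta{1-\eta}x_t^{m-1}\Big)
$$

we get $x_t\le c(1-\eta)^t$. Then (11) gives $T_{i+1}\ge\Gamma T_i-c\ln(i+1)$, with $c$ independent of $u$. Choosing $u\ge1+c\sum_{i\ge1}\Gamma^{-i}\ln(i+1)$ yields $T_i\ge\Gamma^{i-1}$.

For (c), each round $t<T_i$ multiplies $p_{h_0+i}^t\le1/2$ by at most $e^{-\eta_t/2}$. Each later round multiplies it by at most $e^{(m-1)\eta_t}$. In place of (11) we obtain

$$
\sigma(T_{i+1})\ge\Big(1+\frac1{2(m-1)}\Big)\sigma(T_i)-\frac{\ln(4i(i+1))}{m-1}.
$$

The argument for (b) now applies to $\sigma(T_i)$, with $u$ and $h_0$ independent of the schedule.

In each case, taking $i=H-h_0+1$ gives the lower bound. ∎

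*Proof of the upper bounds.* Consider any instance. Let $\pi^\star$ be the best behavior policy, so that $\pi^0\ge\pi^\star/K$. Put $\delta_h=1/(8h^2)$, and note that $\sum_h\delta_h<1/4$. We construct times $0=u_0<u_1<\cdots$ with

$$
W^{u_h}\ge V^{\pi^\star}-\sum_{i\le h}\delta_i\quad\text{on }\mathcal S_h. \tag{12}
$$

By Lemma 1, condition (2) then holds in round $u_H$.

Suppose $u=u_{h-1}$ has been constructed, and fix a state in $\mathcal S_h$. By (3) and the induction hypothesis, $Q^u\ge Q^{\pi^\star}-\sum_{i<h}\delta_i$ at this state. For $h=1$ this holds because both action values equal $r$.

For $z\in[0,1]$, let $E_t=\{a:Q^t(a)>z\}$. If $\pi^\star(E_u)\ge\delta_h$, then applying (10) to the fixed set $E_u$ gives

$$
\pi^u(E_u)\ge p:=\phi^{\circ u}(\delta_h/K).
$$

The sets $E_t$ increase with $t$, and $E_t$ is ranked strictly above its complement in round $t$. Thus $\pi^{u+j}(E_{u+j-1})\ge\psi^{\circ j}(p)$ for $j\ge1$.

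Take $j$ from Lemma 2 with this $p$ and $\delta=\delta_h$, and set $u_h=u+j$. This choice depends on neither the state nor $z$. For every $z$,

$$
\pi^{u_h}(E_{u_h-1})\ge\pi^\star(E_u)-\delta_h,
$$

since the inequality is trivial when $\pi^\star(E_u)<\delta_h$. Integrating over $z\in[0,1]$ proves (12).

If $\eta<1$, then $p\ge(1-\eta)^u\delta_h/K$. Hence $u_h\le\Gamma u_{h-1}+c\ln(h+1)$, and $u_H=O(\Gamma^H)$.

If $\eta=1$, then $p=(\delta_h/K)^{m^u}$. Since $u_{h-1}\ge h-1$, we have $u_h\le2^{c(u_{h-1}+1)}$ for a fixed $c\ge4$. The numbers $y_h=2c(u_h+1)$ then satisfy

$$
y_h\le4c\,2^{y_{h-1}/2}\le2^{y_{h-1}}.
$$

Therefore $u_H\le\operatorname{tow}(H+O(1))$. ∎

**Remark 4.** The lower bounds transfer to the discounted setting of [1]. With discount $\gamma$, multiply the rewards at $s_h$ by $\gamma^{h-1}$. All critic values at $s_h$ scale by this factor, so every vote is unchanged. For $H\ge2$ and $\gamma=1-1/H$, the lower bounds of Theorems 2 and 3 then hold with tolerance $1/(4e)$ in (2).
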